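# Gaussian Process Optimization on Rough Sample Paths: Exact Regret and the Design Chosen by GP-UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of GP-UCB is usually bounded by comparing its queries with the most informative experimental design. We ask which design the algorithm itself produces. We answer this for Matérn kernels of smoothness $\nu<1$ in any dimension: the query density is an explicit negative power of the gap between the unknown function and a single level. This determines the cumulative regret up to a factor $1+o(1)$. Its order is $\beta_T^{1/2+d/(4\nu)}\sqrt T$, where $\beta_T$ is the confidence parameter. The class includes the Ornstein–Uhlenbeck kernel, for which Srinivas et al. conjectured that their regret bound fails. For this kernel on an interval, the rescaled regret has a limit law that does not depend on the lengthscale. With the standard confidence parameter and noise variance $\sigma^2$, the expected regret is asymptotic to $\sigma\beta_T\sqrt{2T/\pi}$.

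## 1. Introduction

An algorithm that optimizes a noisy function also designs an experiment, and its regret is the cost of that experiment. Srinivas, Krause, Kakade & Seeger (2010) used this link to analyze the Gaussian process upper confidence bound rule (GP-UCB). They bounded its regret by a multiple of $\sqrt{T\beta_T\gamma_T}$, where $\gamma_T$ is the largest information gain of any $T$ queries. The argument does not reveal where the queries go.

We determine where they go in a case that their Bayesian analysis sets aside, that of nondifferentiable sample paths. The basic example is the Ornstein–Uhlenbeck (OU) process, for which they conjectured that no bound of this form holds. Roughness turns out to make the algorithm exactly solvable. An observation is informative only at short range, so the design is governed by a local law.

**Related Work.** Differentiability is not needed for bounds in terms of $\gamma_T$. A finer discretization can replace it, as can chaining (Contal & Vayatis, 2016). For Matérn kernels, however, $\gamma_T$ has order $T^{d/(2\nu+d)}$ up to logarithms (Vakili et al., 2021; Janz et al., 2026), so this route gives only $T^{3/4}$ for the OU process.

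Building on Scarlett (2018), Iwazaki (2025) used the concentration of queries near the maximum to bound the regret of GP-UCB by $\sqrt T$ times logarithms. Takeno & Iwazaki (2026) extended this to all $\nu>2$. These proofs need a locally quadratic maximum. For Brownian motion, Wang et al. (2022) gave an elimination algorithm with expected regret $\mathcal O(\sigma\sqrt T\log T)$, and a lower bound $\Omega(\sigma\sqrt{T/\log T})$ for all algorithms. None of these results identifies a leading constant or a limit law.

Exact descriptions of UCB designs are known in finite dimensions: see Han et al. (2024) for finitely many arms and Fan et al. (2025) for linear bandits on a ball. The idea of describing the design by one common level of the indices comes from the finite-armed theory. Our setting differs because the resolution at which the function is learned varies with location and time.

**Summary.** We prove the following.

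- We find the query density of GP-UCB, with its constant, for every Matérn kernel with $\nu<1$.
- We obtain the regret to first order, for all slowly varying confidence parameters that grow faster than $\log\log T$.
- For the OU process, we find the limit law of the regret and compute its mean. The excess of the upper confidence bound over the true maximum is asymptotically distributed as the height of a Brownian excursion.

| Kernel | Bound through $\gamma_T$, up to logarithms | Expected regret |
|---|---|---|
| OU, $d=1$ | $T^{3/4}$ | $(1+o(1))\,\sigma\beta_T\sqrt{2T/\pi}$ |
| Matérn, $\nu<1$ | $T^{(\nu+d)/(2\nu+d)}$ | $\Theta(\beta_T^{1/2+d/(4\nu)}\sqrt T)$ |

*Figure 1.* Regret of GP-UCB when $\beta_t$ is a sufficiently large multiple of $\log t$.

## 2. Problem Statement and Background

Let $D=[0,1]^d$ and $f\sim GP(0,k)$. In round $t$ we query $x_t\in D$ and observe $f(x_t)$ plus independent $N(0,\sigma^2)$ noise. The kernel and $\sigma>0$ are known and fixed.

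**Regret.** Put $f^*=\max_D f$ and $\Delta=f^*-f$. The cumulative regret is $R_T=\sum_{t\le T}\Delta(x_t)$. We write $Y_T\asymp_P Y'_T$ if both ratios are bounded in probability, and $\Rightarrow$ for convergence in law. The positive constants $c,C$ may change from line to line.

### 2.1. Rough Matérn Kernels

Throughout, $k$ is the Matérn kernel with lengthscale $l$ and smoothness $0<\nu<1$:
$$k(x,x')=\frac1{(2\pi)^d}\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega,\qquad S(\omega)=c_k\Big(\frac{2\nu}{l^2}+|\omega|^2\Big)^{-p/2}.$$
Here $p=2\nu+d$, and $c_k$ is chosen so that $k(x,x)=1$. We have
$$\mathbb E(f(x)-f(x'))^2\le C|x-x'|^{2\nu}.\tag{1}$$

Let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance after $t$ rounds. The posterior covariance is dominated by $k$, so (1) also holds for the posterior error. For a function $g$ with finite RKHS norm $\|g\|_k^2=(2\pi)^{-d}\int|\hat g|^2/S$,
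$$g(x)^2\le\sigma_t^2(x)\Big(\|g\|_k^2+\sigma^{-2}\sum_{s\le t}g(x_s)^2\Big)\tag{2}$$
(Srinivas et al., 2010, Appendix B). Taking $g=k(x,\cdot)$ gives
$$\sigma_{t-1}(x)\ge c\,t^{-1/2}.\tag{3}$$

### 2.2. Design Density and Posterior Variance

Define
$$q=1+\frac d{2\nu},\qquad \alpha=\frac d\nu=2q-2,\qquad \kappa=\frac1{(2\pi)^d}\int\frac{d\omega}{1+|\omega|^p/c_k}.$$
The equivalent kernel approximation (Silverman, 1984) suggests that a posterior variance $v\ll1$ requires $\sigma^2(\kappa/v)^q$ queries per unit volume. Appendix C proves the versions of this statement that we need.

The OU kernel $e^{-|x-x'|/l}$ on $[0,1]$ has $\nu=1/2$, $q=2$, $c_k=2/l$ and $\kappa=\sqrt{c_k}/2$.

## 3. GP-UCB and Its Level

GP-UCB queries a point $x_t$ attaining
$$U_t=\max_{x\in D}\ \mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x).$$
Ties are broken by any measurable rule. We assume that $\beta_t>0$ is deterministic and nondecreasing, with
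$$\beta_t/\log\log t\to\infty,\qquad \beta_{2t}/\beta_t\to1.\tag{4}$$
In particular $\beta_t=t^{o(1)}$. The schedule in Theorem 2 of Srinivas et al. is $(4+4d)\log t+\mathcal O(1)$. It satisfies (4), as does every positive multiple of it.

The following heuristic suggests the answer. Suppose that the index is nearly equal to $f^*+\lambda$ throughout $D$, and that $\mu_T$ is close to $f$. Then $\sigma_T^2\approx(\lambda+\Delta)^2/\beta_T$, and by Section 2.2 the query density should be
$$n_{T,\lambda}(x)=\frac{\sigma^2(\kappa\beta_T)^q}{(\lambda+\Delta(x))^{2q}}.\tag{5}$$
Accordingly, define $\lambda_T^\circ>0$ and $R_T^\circ$ by
$$\int_D n_{T,\lambda_T^\circ}=T,\qquad R_T^\circ=\int_D\Delta\,n_{T,\lambda_T^\circ}.$$
Appendix E shows that $\lambda_T^\circ$ exists almost surely. Both quantities depend on the sample path but not on the realized noise.

## 4. Regret Asymptotics

We measure the actual level of the algorithm by
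$$\lambda_T=\min_{T/2\le t\le T}U_t-f^*.$$
All proofs are in the Appendix.

**Rough Matérn Priors.** The heuristic is correct to first order.

**Theorem 1** *Let $0<\nu<1$, $d\ge1$, and assume (4). Then $R_T/R_T^\circ\to1$ and $\lambda_T/\lambda_T^\circ\to1$ in probability, and*
$$R_T\asymp_P\beta_T^{q/2}\sqrt T.$$
*If $\beta_t\ge(2+2d/\nu)\log t$ for large $t$, then $R_T/(\beta_T^{q/2}\sqrt T)$ is uniformly integrable, and $\mathbb ER_T=\Theta(\beta_T^{q/2}\sqrt T)$.*

Roughness and dimension therefore leave the exponent of $T$ unchanged. They raise the exponent of $\beta_T$ from the $1/2$ suggested by the usual bound to $1/2+d/(4\nu)$.

**The Ornstein–Uhlenbeck Prior.** Let $X$ be a two-sided Bessel process of dimension three. That is, $(X(s))_{s\ge0}$ and $(X(-s))_{s\ge0}$ are the norms of two independent standard Brownian motions in $\mathbb R^3$. Define $\Lambda>0$ and $W$ by
$$\int_{\mathbb R}\frac{ds}{(\Lambda+X(s))^4}=1,\qquad W=\frac12\int_{\mathbb R}\frac{X(s)\,ds}{(\Lambda+X(s))^4}.$$
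Let $H$ be the height of a standard Brownian excursion, so that
$$\Pr\{H\le z\}=\sum_{n\in\mathbb Z}(1-4n^2z^2)e^{-2n^2z^2}.$$

**Theorem 2** *Let $k(x,x')=e^{-|x-x'|/l}$ on $[0,1]$, and assume (4). Then*
$$\frac{R_T}{\sigma\beta_T\sqrt T}\Rightarrow W,\qquad \frac{\pi\sqrt T\,\lambda_T}{\sigma\beta_T}\Rightarrow H.$$
*The variable $W$ is not constant, and $\mathbb EW=\sqrt{2/\pi}$. If $\beta_t\ge6\log t$ for large $t$, then*
$$\mathbb ER_T=(1+o(1))\,\sigma\beta_T\sqrt{2T/\pi}.$$

The limits do not involve $l$, so by rescaling they hold on every interval. With the schedule $8\log t+\mathcal O(1)$ of Srinivas et al., the regret is polynomially smaller than the bound they expected to fail. Slower schedules give regret of order $\sqrt T\,\omega_T\log\log T$ in probability, with $\omega_T\to\infty$ as slowly as desired. Their experiments, on a different kernel, divided $\beta_t$ by 5. For the OU process this divides the regret by exactly 5 in the limit law.

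## 5. The Design Chosen by GP-UCB

Both theorems follow from an almost sure description of the queries.

**Theorem 3** *Let $0<\nu<1$, $d\ge1$, and assume (4). Almost surely, $\lambda_T$ is eventually positive and tends to zero. Moreover, there are partitions $\mathcal P_T$ of $D$ into cubes, with mesh tending to zero, such that uniformly over $Q\in\mathcal P_T$,*
$$\frac{\max_Q(\lambda_T+\Delta)}{\min_Q(\lambda_T+\Delta)}\to1,\qquad \frac{\#\{t\le T:x_t\in Q\}}{\int_Q n_{T,\lambda_T}}\to1.$$

The proof has three parts. First, a sample path has few near-optimal cubes at each scale, and its oscillation on them is much smaller than the global modulus of continuity allows (Appendix A). Second, for the same reason, the posterior error is negligible compared with $U_t-f$ (Appendix B). Within a small cube, GP-UCB therefore behaves like the greedy design rule that maximizes the variance. Third, we count the queries of any such rule, by matching a lower bound on the variance against an upper bound on the information gain (Appendix C).

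## 6. Conclusions

On rough sample paths, GP-UCB acts locally as the greedy experimental design rule, and its upper confidence level sets the accuracy required at each location. This gives its design and its regret to first order. The results are asymptotic, and convergence may be slow because it is driven by the growth of $\beta_T$. We have not treated $\nu\ge1$, and we identify the limit law only for the OU process on an interval.

# A. The Sample Path near Its Maximum

A *$j$-cube* is a closed dyadic subcube of $D$ with side $2^{-j}$. Put $\delta_j=2^{-j\nu}$, so that $\delta_j\le2\delta_{j+1}$. The symbol $C_*$ denotes an almost surely finite random constant.

A family of nonnegative variables is *sub-Gaussian* if each satisfies $\Pr\{Y>z\}\le Ce^{-cz^2}$ with common constants. Sums with summable weights preserve this property. We use the following consequence of Dudley's bound and the Borell–TIS inequality (Adler & Taylor, 2007).

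**(G)** If a continuous centered Gaussian field $Y$ on a $j$-cube satisfies (1) and has variance at most $C\delta_j^2$ at one point, then $\mathbb E\exp(c\sup|Y|^2/\delta_j^2)\le2$.

## A.1. Near-Optimal Cubes

Let $N_j(a)$ be the number of $j$-cubes $Q$ with $\min_Q\Delta\le a\delta_j$. For Brownian motion, a bound similar to the next one appears in Grill et al. (2018).

**Lemma 1** *For all $j\ge0$ and $a\ge1$, we have $\mathbb EN_j(a)\le Ca^\alpha$.*

**Proof** Let $M_j=\max_{i\le j}\mathbb EN_i(1)$, which is finite and at least 1. Pass to ancestors $\lceil\nu^{-1}\log_2a\rceil$ levels up, or to $D$ if there are fewer levels. This gives
$$\mathbb EN_j(a)\le2^da^\alpha M_j.\tag{6}$$

For a $j$-cube $Q$, let $Q^+$ be the open concentric cube with three times the side. By rescaling a fixed smooth bump, choose $0\le g_Q\le2\delta_j$ equal to $2\delta_j$ on $Q$ and zero outside $Q^+$. The formula for the RKHS norm gives $\|g_Q\|_k\le C$. Let $B_Q$ be the set of continuous functions whose maximizers over $D$ all lie in $Q^+$. Put $P_Q(s)=\Pr\{f+sg_Q\in B_Q\}$.

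The Cameron–Martin formula reads
$$P_Q(s)=\mathbb E\big[1_{B_Q}(f)\,e^{s\xi-s^2\mathbb E\xi^2/2}\big],$$
where $\xi$ is a centered Gaussian variable of variance at most $\|g_Q\|_k^2$. By Cauchy–Schwarz, $P_Q(1)^2\le CP_Q(0)P_Q(2)$.

We now sum each term over $Q$.

- A point lies in at most $3^d$ of the sets $Q^+$, so $\sum_QP_Q(0)\le3^d$.
- If $\min_Q\Delta\le\delta_j$, then $f+g_Q\in B_Q$. So $\mathbb EN_j(1)\le\sum_QP_Q(1)$.
- If $f+2g_Q\in B_Q$, then $\Delta\le4\delta_j$ somewhere in $Q^+\cap D$. So $\sum_QP_Q(2)\le3^d\,\mathbb EN_j(4)$.

Cauchy–Schwarz and (6) give $\mathbb EN_j(1)\le C\sqrt{M_j}$ for every $j$. Hence $M_j\le C\sqrt{M_j}$, and (6) completes the proof. ∎

Put $V_j=\sum_{r\ge0}2^{-r(\alpha+1)}N_j(2^r)\ge1$. Lemma 1 and Borel–Cantelli give, for all $a\ge1$,
$$N_j(a)\le CV_ja^{\alpha+1},\qquad \mathbb EV_j\le C,\qquad V_j\le C_*(j+1)^2.\tag{7}$$

## A.2. Local Oscillation

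**Lemma 2** *There is a sub-Gaussian family $(Z_j)$ such that, for every $a\ge2$ and every $j$-cube $Q$ with $\min_Q\Delta\le a\delta_j$,*
$$\max_Qf-\min_Qf\le\delta_j\big(Z_j+C\sqrt{\log a}\big).$$
*In particular, $Z_j\le C_*\sqrt{\log(j+2)}$.*

**Proof** Write $f=\sum_{i\ge0}f_i$ with independent stationary summands. The field $f_0$ carries the frequencies $|\omega|\le1$, and $f_i$ carries $2^{i-1}<|\omega|\le2^i$. For an $i$-cube $Q$, put
$$Y_Q=\delta_i^{-1}\Big(\sup_Q|f_{\ge i}|+2^{-i}\sup_Q|\nabla f_i|\Big).$$
The field $f_{\ge i}$ has variance at most $C\delta_i^2$. Its spectral density dominates that of each component of $2^{-i}\nabla f_i$. By (G), the $Y_Q$ are sub-Gaussian.

List the $i$-cubes as $Q_1,Q_2,\dots$ in decreasing order of $\max_Qf_{<i}$. This order is independent of the $Y_Q$. A union bound therefore shows that
$$Z=\sup_m\big(Y_{Q_m}-C\sqrt{\log m}\big)_+$$
is sub-Gaussian, uniformly in $i$.

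Suppose that $\min_{Q_m}\Delta\le a\delta_i$. Each $m'\le m$ satisfies
$$\max_{Q_{m'}}f\ge\max_{Q_m}f-(Y_{Q_m}+Y_{Q_{m'}})\delta_i.$$
Hence $m\le N_i(a+2Z+2C\sqrt{\log m})$. By (7) and the bound $(1+\sqrt{\log m})^{\alpha+1}\le C\sqrt m$, we get $\sqrt m\le CV_i(a+Z)^{\alpha+1}$. It follows that
$$Y_{Q_m}\le Z_i'+C\sqrt{\log a},\qquad Z_i'=C\big(Z+\sqrt{\log V_i}\big).\tag{8}$$
The $Z_i'$ are sub-Gaussian because $\mathbb EV_i\le C$.

Now let $Q$ be as in the statement, and let $Q^{(i)}$ be its ancestor at level $i\le j$. Since $\delta_j\le\delta_i$, (8) applies to every ancestor. The decomposition $f=\sum_{i<j}f_i+f_{\ge j}$ gives
$$\max_Qf-\min_Qf\le C\delta_j\sum_{i\le j}2^{-(1-\nu)(j-i)}Y_{Q^{(i)}}.$$
The weights are summable because $\nu<1$, which proves the bound. The last assertion follows from Borel–Cantelli. ∎

# B. Accuracy of the Posterior Mean

Put $e_t=f-\mu_{t-1}$ and $b_t=U_t-\mu_{t-1}$. Then $b_t\ge\beta_t^{1/2}\sigma_{t-1}>0$ on $D$, with equality in the first inequality at $x_t$.

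**Lemma 3** *Almost surely, $\sup_D|e_t|/b_t\to0$.*

**Proof** Consider the epoch $2^n\le t<2^{n+1}$, and put $a_n=\beta_{2^n}^{1/2}$. Say that $D$ *opens* at time $2^n$. For $j\ge1$, a $j$-cube $Q$ opens at the first time $\tau$ in the epoch with $\min_Qb_\tau\le a_n\delta_j$. In either case $\sigma_{\tau-1}\le\delta_j$ at some point of the cube. By (3), only levels $j\le Cn$ can open.

Let $Q$ be the $m$-th $j$-cube to open, with ties broken in a fixed order, and let $\tau$ be its opening time. Put
$$Y_{n,j,m}=\delta_j^{-1}\sup_{t\ge\tau}\sup_Q|e_t|,\qquad \Xi=\delta_j^{-1}\sup_Q|e_\tau|,$$
with both set to zero if there is no such cube.

Let $\mathcal G_t$ be the history before round $t$. Then $\tau$ is a stopping time and $Q$ is $\mathcal G_\tau$-measurable. Applying (G) to the posterior gives $\mathbb Ee^{c\Xi^2}\le2$. For $t\ge\tau$ we have $e_t=e_\tau-\mathbb E[e_\tau\mid\mathcal G_t]$, and so
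$$Y_{n,j,m}\le\Xi+\sup_t\mathbb E[\Xi\mid\mathcal G_t].$$
Jensen's inequality and Doob's maximal inequality show that the $Y_{n,j,m}$ are sub-Gaussian. Almost surely, for all large $n$ and all $j,m$,
$$Y_{n,j,m}\le C\sqrt{\log(n(j+1)m)}.$$
By (4), $a_n^2/\log n\to\infty$. Together with (7), this gives a random sequence $\eta_n\to0$ such that
$$Y_{n,j,m}\le\eta_na_n\quad\text{whenever }j\le Cn\text{ and }m\le N_j(2a_n).\tag{9}$$

Take $n$ so large that $\eta_n\le1/4$. We show by induction on $j$ that every $j$-cube which opens has $\min_Q\Delta\le2a_n\delta_j$, so that (9) applies to it. This is clear for $j=0$.

Assume the claim up to level $j$. Fix $t$ in the epoch and $x\in D$. Let $i$ be the largest index in $\{1,\dots,j\}$ with $b_t(x)\le a_n\delta_i$, or $i=0$ if there is none. An $i$-cube containing $x$ has opened by time $t$. Hence
$$|e_t(x)|\le\eta_na_n\delta_i\le2\eta_n\max\{b_t(x),\,a_n\delta_{j+1}\}.\tag{10}$$
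At a maximizer of $f$, this gives $f^*-U_t=e_t-b_t\le2\eta_na_n\delta_{j+1}$. If $b_t(x)\le a_n\delta_{j+1}$, then
$$\Delta(x)=f^*-U_t+b_t(x)-e_t(x)\le(1+4\eta_n)a_n\delta_{j+1}\le2a_n\delta_{j+1}.$$
This completes the induction. Letting $j\to\infty$ in (10) proves the lemma. ∎

Write $L_t=U_t-f^*$, so that $L_t+\Delta=b_t-e_t$. Almost surely, uniformly in $x$,
$$\beta_t^{1/2}\sigma_{t-1}(x)\le(1+o(1))(L_t+\Delta(x)),\qquad \beta_t^{1/2}\sigma_{t-1}(x_t)=(1+o(1))(L_t+\Delta(x_t)).\tag{11}$$
Applying the first relation at a maximizer and using (3), we get $L_t\ge1/t$ for all large $t$.

# C. Counting Queries in a Cube

This section is deterministic and applies to any query sequence. For a cube $Q\subset D$ of side $h$, define the mutually inverse functions
$$n_Q(v)=\sigma^2h^d(\kappa/v)^q,\qquad v_Q(N)=\kappa(\sigma^2h^d/N)^{1/q}.$$
The asymptotic statements hold along every sequence of instances satisfying their hypotheses, and hence uniformly.

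## C.1. Variance Bounds

**Lemma 4** *If $0<v\le h^{2\nu}$, at most $Ch^dv^{-q}$ rounds have $x_t\in Q$ and $\sigma_{t-1}^2(x_t)\ge v$.*

**Proof** By (1), $Q$ is covered by $Ch^dv^{-d/(2\nu)}$ subcubes within which increments have variance at most $v/2$. After $i$ queries in a subcube, the average of their observations predicts $f$ there with mean square error at most $v/2+\sigma^2/i$. This bounds the posterior variance. Each subcube thus contributes at most $1+2\sigma^2/v\le C/v$ rounds. ∎

**Lemma 5** *Suppose that $v=o(h^{2\nu})$ and $\sigma_t^2\le v$ on $Q$. Then at least $(1-o(1))n_Q(v)$ of the first $t$ queries lie in the interior of $Q$.*

**Proof** Let $\mathcal E(G)=(2\pi)^{-d}\int|\omega|^p|\hat G|^2/c_k$. The function with $\hat G_0=\kappa^{-1}(1+|\omega|^p/c_k)^{-1}$ satisfies $G_0(0)=1$ and $\mathcal E(G_0)+\|G_0\|_2^2=1/\kappa$. Smooth compactly supported functions are dense in the Sobolev space of order $p/2>d/2$. So for any $\eta>0$ there is such a function $G$ with
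$$G(0)=1,\qquad 1/\kappa-\mathcal E(G)\ge(1-\eta)\|G\|_2^2.$$

Put $\varrho=(v/\kappa)^{1/(2\nu)}=o(h)$ and $g=G((\cdot-x)/\varrho)$. Then $\|g\|_k^2=\varrho^{-2\nu}(\mathcal E(G)+o(1))$. For $x\in Q$, (2) gives
$$\sigma^{-2}\sum_{s\le t}G\Big(\frac{x_s-x}\varrho\Big)^2\ge\frac1v-\|g\|_k^2\ge(1-\eta-o(1))\varrho^{-2\nu}\|G\|_2^2.$$
Integrate over those $x$ for which $g$ is supported in the interior of $Q$. They have volume $(1-o(1))h^d$. If the interior contains $N$ queries, the left side integrates to at most $\sigma^{-2}N\varrho^d\|G\|_2^2$. Thus
$$N\ge(1-\eta-o(1))\sigma^2h^d\varrho^{-p}=(1-\eta-o(1))n_Q(v),$$
and $\eta$ was arbitrary. ∎

## C.2. Local Information Gain

**Lemma 6** *Let $\tilde k$ be a posterior covariance with $\tilde k(x,x)\le h^{2\nu}$ on $Q$. Let $\tilde K$ be its matrix at any $N$ points of $Q$, allowing repetitions. If $m=Nh^{2\nu}/\sigma^2\to\infty$, then*
$$\log\det(I+\sigma^{-2}\tilde K)\le(1+o(1))\frac pd\,\kappa m^{d/p}=(1+o(1))\frac pd\,\frac{Nv_Q(N)}{\sigma^2}.$$

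**Proof** Rescale $Q$ to $[0,1]^d$ and divide the field by $h^\nu$. The matrix becomes $I+(m/N)K$, where $K=h^{-2\nu}\tilde K$. The rescaled prior has spectral density at most $c_k|\omega|^{-p}$, and the posterior variance at the origin is at most 1.

We use a finite-range decomposition (cf. Hainzl & Seiringer, 2002). Choose a smooth radial $\psi$ supported in the ball of radius $1/2$, normalized so that
$$c_k|\omega|^{-p}=\int_0^\infty s^{p-1}|\hat\psi(s\omega)|^2\,ds.$$
Fix $\eta\in(0,1)$, and let $S_1$ and $S_2$ be the contributions of $s\le\eta$ and $s>\eta$. The kernel of $S_1$ is
$$k_1(x)=\int_0^\eta s^{2\nu-1}(\psi*\psi)(x/s)\,ds,$$
which vanishes for $|x|\ge\eta$. Also $\int|\omega|^2S_2=C\int_\eta^\infty s^{2\nu-3}ds<\infty$.

Let $K_1$ be the matrix of $k_1$ at the given points. Let $K_2$ be the Gram matrix of the functions $e^{i\omega\cdot x_s}-1$ in $L_2((2\pi)^{-d}S_2)$. Split the posterior field into its value at the origin and its increments, and bound the increments using the prior. For every $z\in\mathbb R^N$, this gives
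$$\sqrt{z^TKz}\le\sqrt{z^TK_1z}+C|\mathbf 1^Tz|+\sqrt{z^TK_2z}.$$
Hence $K\preceq(1+\eta)K_1+K_3$, where $K_3=C_\eta(\mathbf 1\mathbf 1^T+K_2)$. The map $A\mapsto\log\det(I+A)$ is monotone and subadditive on positive semidefinite matrices, so we can treat the two terms separately.

On $[-1,1]^d$, the kernel $k_1$ equals its periodization with period $P=1+\eta$:
$$k_1(x)=P^{-d}\sum_{\omega\in(2\pi/P)\mathbb Z^d}S_1(\omega)e^{i\omega\cdot x}.$$
Hadamard's inequality in these Fourier coordinates bounds the first term by $\sum_\omega\log(1+mP^{1-d}S_1(\omega))$. The zero frequency contributes $\mathcal O(\log m)$. The others form a Riemann sum bounded by
$$(1+\mathcal O(\eta)+o(1))\,J(m),\qquad J(m)=(2\pi)^{-d}\int\log(1+mc_k|\omega|^{-p})\,d\omega.$$
Scaling gives $J(m)=J(1)m^{d/p}$, and differentiation gives $J'(1)=\kappa$. So $J(1)=\kappa p/d$.

For the second term we use a projection, as in Vakili et al. (2021). The matrix $K_3$ is the Gram matrix of a bounded Lipschitz feature map. Project onto the span of the features at a grid of $M^d$ points. This splits $K_3$ into a part of rank at most $M^d$ and trace at most $C_\eta N$, and a part of trace at most $C_\eta N/M^2$. The second term is therefore at most
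$$M^d\log(1+C_\eta m)+C_\eta m/M^2.$$
With $M=\lceil m^{1/(d+2)}\rceil$ this is $o(m^{d/p})$, because $p<d+2$. Finally let $\eta\to0$. ∎

## C.3. Nearly Greedy Sampling

**Lemma 7** *Suppose that $h\to0$ and $v=o(h^{2\nu})$. Suppose that all queries in $Q$ up to round $T$, except the first $\mathcal O(h^{-2\nu})$, satisfy uniformly*
$$\sigma_{t-1}^2(x_t)\ge v,\qquad \sigma_{t-1}^2(x_t)\ge(1-o(1))\max_Q\sigma_{t-1}^2.$$
*Then $Q$ contains at most $(1+o(1))n_Q(v)$ of the first $T$ queries.*

**Proof** Note that $h^{-2\nu}=o(n_Q(v))$. By Lemma 4, only $\mathcal O(h^{-2\nu})$ queries in $Q$ have variance at least $h^{2\nu}/2$. After discarding the first $\mathcal O(h^{-2\nu})$ queries in $Q$, we may therefore assume that the hypotheses hold for all remaining ones, and that the variance is at most $h^{2\nu}$ throughout $Q$.

Let $v_1,\dots,v_N$ be the values of $\sigma_{t-1}^2(x_t)$ at the remaining queries. Suppose the claim fails. Then along a subsequence $v\ge(1+\eta)v_Q(N)$ for some fixed $\eta>0$, and in particular $Nh^{2\nu}\to\infty$.

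Let $\tilde K$ be the matrix of the remaining queries under the posterior just before the first of them. Queries outside $Q$ only reduce variances. The chain rule for information gain (Srinivas et al., 2010, Lemma 5.3) thus gives
$$\sum_i\log(1+v_i/\sigma^2)\le\log\det(I+\sigma^{-2}\tilde K).$$
Since $v_i\le h^{2\nu}\to0$, Lemma 6 yields
$$\limsup\frac1N\sum_i\frac{v_i}{v_Q(N)}\le\frac pd=\int_0^1s^{-1/q}\,ds.\tag{12}$$

Fix $\zeta>0$ and let $i\ge\zeta N$. Before the $i$-th remaining query, $Q$ contains $(1+o(1))i$ queries, and $v_Q(i)=o(h^{2\nu})$. By Lemma 5, the largest variance on $Q$ is then at least $(1-o(1))v_Q(i)$. Hence
$$\frac{v_i}{v_Q(N)}\ge\max\big\{1+\eta,\ (1-o(1))(i/N)^{-1/q}\big\}.$$
Sum over $i$ and let $\zeta\to0$. The left side of (12) is then at least $\int_0^1\max\{1+\eta,s^{-1/q}\}\,ds$, which contradicts (12). ∎

# D. Proof of Theorem 3

We work on the almost sure event given by Lemmas 2 and 3.

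**The partition.** Put $K_T=(\beta_T/\log(\beta_T\log T))^{1/2}$, which tends to infinity by (4). For $\lambda\in[1/T,1]$ and a cube $Q$ of side $h$, put $w_Q=\lambda+\min_Q\Delta$. Let $\mathcal P(T,\lambda)$ consist of the maximal dyadic cubes with
$$h^{2\nu}\le K_Tw_Q^2/\beta_T.$$
These cubes partition $D$ up to their boundaries. For large $T$, $D$ itself fails the condition.

Let $Q\in\mathcal P(T,\lambda)$ be a $j$-cube with parent $Q'$. By maximality, $w_{Q'}^2<\beta_T\delta_{j-1}^2/K_T$. Hence $j=\mathcal O(\log T)$, and Lemma 2 applies to $Q'$ with $a=\beta_T^{1/2}$. The oscillation of $f$ on $Q'$ is at most
$$C_*\delta_j\sqrt{\log(\beta_T\log T)}\le C_*w_Q/\sqrt{K_T}.$$
In particular $w_{Q'}=(1+o(1))w_Q$. Uniformly in $\lambda$ and $Q$, we conclude that
$$\lambda+\Delta=(1+o(1))w_Q\ \text{ on }Q,\qquad w_Q^2/\beta_T=o(h^{2\nu}),\qquad h^{2\nu}=\mathcal O(\beta_T^{-1/2}).\tag{13}$$

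**Upper count.** Let $t_0=\lceil\beta_T^{1/2}\rceil$. Let $s\in[t_0,T]$ minimize $L_s$, and put $\lambda=L_s\ge1/s$. By Lemma 4 with $Q=D$, some round in $[T/2,T]$ has $\sigma_{t-1}^2(x_t)\le CT^{-1/q}$. Since $\beta_T=T^{o(1)}$, (11) gives $\lambda\to0$.

Fix $Q\in\mathcal P(T,\lambda)$. For $t\in[t_0,T]$ we have $L_t\ge\lambda$, so $L_t+\Delta$ is constant on $Q$ up to a factor $1+o(1)$. By (11), the queries in $Q$ during these rounds satisfy the hypotheses of Lemma 7 with $v=(1-o(1))w_Q^2/\beta_T$. There are at most $t_0=\mathcal O(h^{-2\nu})$ earlier queries. Hence
$$\#\{t\le T:x_t\in Q\}\le(1+o(1))\int_Qn_{T,\lambda}.\tag{14}$$

**Lower count.** Apply (11) at time $s$, and Lemma 5 to the cubes of $\mathcal P(s,\lambda)$. Summing over the cubes and then using (14), we obtain
$$s\ge(1-o(1))\int_Dn_{s,\lambda}\ge(1-o(1))(\beta_s/\beta_T)^q\,T.$$
Since $s\to\infty$, iterating the second condition in (4) gives $(\beta_T/\beta_s)^q\le(1+o(1))(T/s)^{1/2}$. Thus $s/T\to1$. It follows that $\beta_s/\beta_T\to1$, and that $\lambda=\lambda_T$ for large $T$.

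Now (11) at time $s$ gives $\sigma_T^2\le(1+o(1))w_Q^2/\beta_T$ on each $Q\in\mathcal P(T,\lambda_T)$. Lemma 5 yields the reverse of (14), even if only interior queries are counted. This proves the theorem with $\mathcal P_T=\mathcal P(T,\lambda_T)$, for any assignment of boundary points to cubes. ∎

# E. Proofs of the Regret Theorems

## E.1. Proof of Theorem 1

Put
$$A_r(\lambda)=\int_D(\lambda+\Delta)^{-r},\qquad u=u_T=\sigma(\kappa\beta_T)^{q/2}/\sqrt T.$$
Sum the counts of Theorem 3 with weights $1$ and $\lambda_T+\Delta$. Almost surely,
$$u^2A_{2q}(\lambda_T)\to1,\qquad R_T/T+\lambda_T=(1+o(1))\,u^2A_{2q-1}(\lambda_T).\tag{15}$$
In particular $A_{2q}(0+)=\infty$, so $\lambda_T^\circ$ exists and is unique. By definition,
$$u^2A_{2q}(\lambda_T^\circ)=1,\qquad R_T^\circ/T+\lambda_T^\circ=u^2A_{2q-1}(\lambda_T^\circ).\tag{16}$$

**Order of the integrals.** Let $\mathcal V(z)$ be the volume of $\{\Delta\le z\}$. Lemma 1 gives $\mathbb E\mathcal V(z)\le Cz^\alpha$. For $z\le1\le M$, choose $j$ with $z/(2M)\le\delta_j\le z/M$, and apply Lemma 2 to a $j$-cube containing a maximizer. This gives
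$$\Pr\{\mathcal V(z)<(z/2M)^\alpha\}\le Ce^{-cM^2}.$$
So $\mathcal V(z)\asymp_Pz^\alpha$, uniformly in $z\le1$.

For $r>\alpha$ we have $\mathbb EA_r(z)\le Cz^{\alpha-r}$ and $A_r(z)\ge(2z)^{-r}\mathcal V(z)$. Hence $A_r(z)\asymp_Pz^{\alpha-r}$, also uniformly. By monotonicity, this extends to random arguments $z\asymp_Pu$.

**Convergence in probability.** Since $2q-\alpha=2$, equations (15) and (16) imply $\lambda_T\asymp_Pu$ and $\lambda_T^\circ\asymp_Pu$. Between these two points, $|A_{2q}'|=2qA_{2q+1}\asymp_Pu^{-3}$. The mean value theorem gives $\lambda_T-\lambda_T^\circ=o_P(u)$. The second relations in (15) and (16) then give $R_T-R_T^\circ=o_P(Tu)$ and $R_T^\circ=\mathcal O_P(Tu)$.

For $\eta\in(0,1)$,
$$R_T^\circ/T\ge\eta u^3(\lambda_T^\circ+u)^{-2q}\big(\mathcal V(u)-\mathcal V(\eta u)\big).$$
Since $\mathbb E\mathcal V(\eta u)\le C\eta^\alpha u^\alpha$, taking $\eta$ small shows that $R_T^\circ\asymp_PTu$. This proves the first part of the theorem.

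**Uniform integrability.** Assume $\beta_t\ge(2+2\alpha)\log t$ for large $t$. In round $t$, consider the $\mathcal O(t^\alpha)$ cubes of the first level with $\delta_j\le1/t$. Call the round *bad* in either of two cases:

- $f$ oscillates by more than $t^{-1/2}$ on one of these cubes;
- $|e_t|>\beta_t^{1/2}\sigma_{t-1}$ at one of their centers or at $x_t$.

By (G) and the Gaussian tail bound, this has probability at most $Ct^\alpha(e^{-ct}+e^{-\beta_t/2})\le C/t$. By Hölder's inequality and $\mathbb E\sup_D|f|^4<\infty$, the bad rounds contribute $\mathcal O(T^{1/4})$ to $\mathbb ER_T$.

In any other round, $f^*\le U_t+t^{-1/2}$ and $U_t\le f(x_t)+2\beta_t^{1/2}\sigma_{t-1}(x_t)$. By (3),
$$\Delta(x_t)\le C\beta_T^{1/2}\sigma_{t-1}(x_t).$$
Group these rounds by the index $j$ with $\delta_{j+1}<\sigma_{t-1}(x_t)\le\delta_j$. The queries of group $j$ lie in at most $N_j(C\beta_T^{1/2})$ $j$-cubes. By Lemma 4, each cube receives at most $C\delta_j^{-2}$ of them. By Lemma 1, the group has expected regret at most $C\beta_T^{q-1/2}/\delta_j$.

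Fix $M>0$. The groups with $\delta_j\le M\beta_T^{(q-1)/2}/\sqrt T$ together have regret at most $CM\beta_T^{q/2}\sqrt T$, deterministically. The others together have expected regret at most $C\beta_T^{q/2}\sqrt T/M$. Therefore
$$\limsup_T\ \mathbb E\Big(\frac{R_T}{\beta_T^{q/2}\sqrt T}-CM\Big)_+\le\frac CM.$$
This proves uniform integrability and the upper bound on $\mathbb ER_T$. The lower bound follows from the first part. ∎

## E.2. Proof of Theorem 2

We use three classical facts.

- **(B1)** Given the location of the maximum of a Brownian motion on an interval, the drops from the maximum on its two sides are independent Brownian meanders (Denisov, 1984). The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process of the same duration (Imhof, 1984).
- **(B2)** The total occupation density of a three-dimensional Bessel process started at zero is, as a function of the level, the squared norm of a planar Brownian motion (Williams, 1974).
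- **(B3)** The variable $4H^2/\pi^2$ has Laplace transform $(\sqrt{2z}/\sinh\sqrt{2z})^2$, and $\mathbb EH=\sqrt{\pi/2}$ (see Biane et al., 2001).

Put $\mathcal A_r(y;X)=\int_{\mathbb R}(y+X(s))^{-r}ds$. By (B2),
$$\mathcal A_r(y;X)=\int_0^\infty\frac{|B(a)|^2}{(y+a)^r}\,da,\tag{17}$$
where $B$ is a Brownian motion in $\mathbb R^4$. This has finite mean for $r>2$.

The process $X_\epsilon(s)=X(\epsilon^2s)/\epsilon$ has the law of $X$, and
$$\mathcal A_r(y;X_\epsilon)=\epsilon^{r-2}\mathcal A_r(\epsilon y;X).\tag{18}$$
It follows that $\mathcal A_4(\cdot;X)$ almost surely decreases strictly and continuously from $\infty$ to $0$. Denote its inverse by $\Lambda(\tau)$, so that $\Lambda=\Lambda(1)$.

**Convergence in law.** We zoom in at the maximum, as in Asmussen et al. (1995). By Girsanov's theorem, the law of $f-f(0)$ is absolutely continuous with respect to Brownian motion of variance $c_k$ per unit length. By (B1), we may therefore represent
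$$\Delta(x)=X(c_k(x-x^*)),\qquad x\in[0,1],$$
under a measure $\Phi\,d\mathbb P_0$. Here $\Phi$ is a probability density, and under $\mathbb P_0$ the point $x^*$ is uniform and independent of $X$.

Brownian scaling is mixing, since it acts as a time shift on the stationary Gauss–Markov process $e^{-s}B(e^{2s})$. Hence $\mathbb E_0[\Phi F(X_\epsilon)]\to\mathbb E_0F(X)$ as $\epsilon\to0$, for every bounded measurable $F$. In particular, $(\mathcal A_3,\mathcal A_4)(\cdot;X_\epsilon)$ converges in law, locally uniformly on $(0,\infty)$, to $(\mathcal A_3,\mathcal A_4)(\cdot;X)$ under $\mathbb P_0$.

For $r\in\{3,4\}$, the integral of $X^{-r}$ outside any neighborhood of zero is finite. So $c_kA_r(\lambda)=\mathcal A_r(\lambda;X)-\mathcal O(1)$ almost surely, uniformly in $\lambda$. Put
$$\epsilon=\frac u{\sqrt{c_k}}=\frac{\sigma\beta_T}{2\sqrt T},\qquad y_T=\frac{\lambda_T^\circ}\epsilon.$$
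By (18), the relations (16) become
$$\mathcal A_4(y_T;X_\epsilon)=1+o(1),\qquad \frac{R_T^\circ}{T\epsilon}=\mathcal A_3(y_T;X_\epsilon)-y_T+o(1).$$
Since $\mathcal A_4$ is strictly decreasing, the continuous mapping theorem gives $y_T\Rightarrow\Lambda$ and $R_T^\circ/(T\epsilon)\Rightarrow\mathcal A_3(\Lambda;X)-\Lambda=2W$. Theorem 1 transfers both limits to $\lambda_T$ and $R_T$.

**The law of $\Lambda$.** By (18),
$$\Pr\{\Lambda\le y\}=\Pr\{\mathcal A_4(y;X)\le1\}=\Pr\{\mathcal A_4(1;X)\le y^2\}.$$
Substitute $a=s/(1-s)$ in (17). This gives $\mathcal A_4(1;X)=\int_0^1|b(s)|^2ds$, where $b(s)=(1-s)B(s/(1-s))$ is a Brownian bridge in $\mathbb R^4$. Each coordinate has covariance eigenvalues $(\pi n)^{-2}$. The Laplace transform of the integral is therefore
$$\prod_{n\ge1}\Big(1+\frac{2z}{\pi^2n^2}\Big)^{-2}=\Big(\frac{\sqrt{2z}}{\sinh\sqrt{2z}}\Big)^2.$$
By (B3), $\Lambda$ has the law of $2H/\pi$. This proves the limit for $\lambda_T$, and gives $\mathbb E\Lambda=\sqrt{2/\pi}$.

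**The mean of $W$.** Integrating by layers,
$$\mathcal A_3(\Lambda;X)=3\int_\Lambda^\infty\mathcal A_4(y;X)\,dy=3\int_0^1(\Lambda(\tau)-\Lambda)\,d\tau.$$
Consequently
$$2W=3\int_0^1\Lambda(\tau)\,d\tau-4\Lambda.\tag{19}$$
By (18), the function $\sqrt\tau\,\Lambda(\tau\,\cdot)$ has the law of $\Lambda(\cdot)$. Taking expectations in (19) gives $2\,\mathbb EW=(6-4)\,\mathbb E\Lambda$, so $\mathbb EW=\sqrt{2/\pi}$. If $\beta_t\ge6\log t$ for large $t$, the uniform integrability in Theorem 1 gives the formula for $\mathbb ER_T$.

**Nondegeneracy.** Suppose that $2W$ equals a constant $w$. By (19), scaling and continuity, the function $F(\tau)=\int_0^\tau\Lambda(s)\,ds$ satisfies $3F-4\tau F'=w\sqrt\tau$ for all $\tau>0$. Then $F(\tau)-w\sqrt\tau$ is a multiple of $\tau^{3/4}$, so $\sqrt\tau\,\Lambda(\tau)\to w/2$ as $\tau\to0$. This is impossible, because $\sqrt\tau\,\Lambda(\tau)$ has the law of $2H/\pi$ for every $\tau$. ∎
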